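# Sharp limits on representing chance-constrained binary knapsack sets by ordinary knapsacks under independent non-normal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary knapsack problems whose weights are independent and may exceed the capacity with probability at most $\alpha<1/2$. For normal weights, Ryu and Park showed that the feasible set is contained in a union of $O(n^{3/2}/\sqrt\delta)$ ordinary knapsack sets in which every solution has overflow probability at most $\alpha+\delta$. We determine how far such representations, which do not depend on the profits, extend to other distributions.

For weights with bounded standardized third absolute moments there is a sharp threshold $\tau(\alpha)\ge2\alpha$. Any fixed overflow probability above $\tau(\alpha)$ can be guaranteed with polynomially many knapsack sets. Any fixed value below it requires exponentially many in the worst case, even when only one weight is not normal. As $\alpha\to0$,
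$$\tau(\alpha)\sim\frac{3^{1/3}}4\,\alpha^{8/9}\Big(2\pi\ln\frac1\alpha\Big)^{5/18}.$$
Without a moment bound, every guarantee below 1 requires exponentially many sets. Finally, among location–scale families with a moment generating function finite near zero, only the normal family attains $\alpha+\delta$ with a number of sets polynomial in $n$ and $1/\delta$. The lower bounds allow arbitrary linear inequalities and use no complexity assumption.

**Keywords:** Chance-constrained binary knapsack problem · Probability guarantee · Disjunctive representation · Lower bounds

## 1 Introduction

The binary knapsack problem (BKP) asks for a most profitable subset of items $N=\{1,\dots,n\}$ whose total weight does not exceed a capacity $b$. Since large instances can be solved quickly, problems with uncertain weights are often reduced to a list of ordinary BKPs. Bertsimas and Sim [1] gave a reduction of this kind for cardinality-constrained uncertainty, and Poss [13] extended it to uncertainty sets defined by knapsack constraints.

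In the chance-constrained problem, the weights $a_j$ are independent random variables with means $\hat a_j$ and standard deviations $\sigma_j$. For a confidence level $\rho=1-\alpha$, the problem is
$$\textbf{(CKP)}\qquad\text{maximize }p'x\quad\text{subject to}\quad\operatorname{risk}(x):=\operatorname{Prob}\{a'x>b\}\le\alpha,\quad x\in\{0,1\}^n.$$

For normal weights, the constraint is a second-order cone constraint. Goyal and Ravi [4] obtained an approximation scheme for this case. Its concavity in the total variance permits linearization, as used by Nikolova [11] and by Kim and Lee [8]. Han et al. [5] enclosed the feasible set in a union of $O(n^2/\delta)$ knapsack sets containing only solutions of risk at most $\alpha+\delta$. Ryu and Park [15, Theorem 1 and Corollary 1] reduced the number to $O(n^{3/2}/\sqrt\delta)$, and suggested applying the approach to other stochastic models.

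For non-normal weights, Kleinberg et al. [9] studied the replacement of each random weight by one deterministic effective size. De [2] gave approximation schemes with risk $\alpha+\delta$ for several classes, including weights of bounded kurtosis. Those schemes do not represent the feasible set by ordinary knapsacks. We know of no earlier determination of the guarantee that such a representation can provide.

The central limit theorem suggests that the guarantee $\alpha+\delta$ should survive under a moment bound, once a few items of large variance are enumerated. We show that it does not. The threshold is a function $\tau(\alpha)=\alpha^{8/9+o(1)}$, at which the worst-case number of knapsacks changes from exponential to polynomial. We also show that the result of [15] characterizes the normal family among location–scale families with exponential moments. Our lower bounds concern representations of the feasible set, as constructed in [5, 15], and are not running-time bounds for arbitrary algorithms.

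Section 2 defines the representations and the threshold. Section 3 linearizes the chance constraint. Section 4 proves the upper and lower bounds, and Section 5 evaluates the threshold. Section 6 treats weights with a common shape, and Section 7 concludes.

## 2 Chance constraints and unions of knapsack sets

We identify a solution with its set of items. A *knapsack set* is a set $\{x\in\{0,1\}^n\mid w'x\le w_0\}$ with real coefficients of any sign. Fixing variables in a knapsack set gives another knapsack set, since large multiples of $x_j$ or $1-x_j$ can be added to the left-hand side.

For $0<\alpha<\beta<1$, an *$(\alpha,\beta)$-representation* is a family of knapsack sets $B_l$ such that
$$\{x\mid\operatorname{risk}(x)\le\alpha\}\subseteq\bigcup_lB_l\subseteq\{x\mid\operatorname{risk}(x)\le\beta\}.$$
Its *size* is the number of sets. For any profits, optimizing over each $B_l$ gives an upper bound for **(CKP)** that is attained by a solution of risk at most $\beta$.

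Our moment condition, for a constant $K\ge1$, is
$$\mathrm E|a_j-\hat a_j|^3\le K\sigma_j^3,\qquad j\in N.\tag{1}$$

Let $G$ be a standard normal variable independent of everything else, and let $\bar\Phi(t)=\operatorname{Prob}\{G>t\}$. For a real random variable $H$, put
$$P_H(t,v)=\operatorname{Prob}\{H+\sqrt v\,G>t\},\qquad t\in\mathbb R,\ v\ge0.$$
This function is nonincreasing in $t$, continuous where $v>0$, and lower semicontinuous everywhere by Fatou's lemma. For $0<\alpha<1$, define
$$\tau(\alpha)=\sup\ \min\{P_H(t_1,v_1),P_H(t_2,v_2)\}.\tag{2}$$
The supremum is over all $H$ and all segments from $(t_1,v_1)$ to $(t_2,v_2)$ that contain a point where $P_H\le\alpha$. If both end values exceed $\alpha$, that point is interior to the segment, and monotonicity in $t$ forces $v_1\ne v_2$.

**Lemma 1.** *The function $\tau$ is nondecreasing and continuous, and $\tau(\alpha)\ge\alpha$. If $\alpha<1/2$, then $\tau(\alpha)\ge2\alpha$.*

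*Proof.* Monotonicity is clear, and a one-point segment gives $\tau(\alpha)\ge\alpha$. Let $0<\lambda'<\lambda<1$. Keep $H$ with probability $\lambda'$ and replace it by a sufficiently negative constant otherwise. This shows $\tau(\lambda\alpha)\ge\lambda'\tau(\alpha)$. Hence $\tau(\lambda\alpha)\ge\lambda\tau(\alpha)$, which together with monotonicity gives continuity.

For the last claim, let $H=0$ with probability $q<2\alpha$ and $H=-M$ otherwise. Take the segment from $(-\eta,0)$ to $(-v^{3/4},v)$, with $\eta>0$. The first end value is at least $q$, and the second tends to 1 as $v\to\infty$. The point of variance 1 tends to $(-\eta,1)$, where $P_H<\alpha$ for small $\eta$ and large $M$. ∎

## 3 Approximations of the chance constraint by linear constraints

The following lemma replaces the tangent to the square root that is used for normal weights.

**Lemma 2.** *Suppose that $v_0>0$, $P_H(t_0,v_0)\le\alpha$ and $\tau(\alpha)<1$. There is $c\ge0$ such that $P_H(t,v)\le\tau(\alpha)$ whenever $v\ge0$ and $t\ge t_0+c(v-v_0)$.*

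*Proof.* Let $U=\{(t,v)\mid P_H(t,v)>\tau(\alpha)\}$. Take $(t_1,v_1),(t_2,v_2)\in U$ with $v_1<v_0<v_2$. By (2), their segment crosses $v=v_0$ at some $t<t_0$. Therefore
$$\frac{t_2-t_0}{v_2-v_0}<\frac{t_0-t_1}{v_0-v_1}.$$
Let $c$ be the supremum of the left-hand side. The set $U$ contains $(t,0)$ for sufficiently negative $t$, and $(-v^{3/4},v)$ for large $v$. Thus $0\le c<\infty$.

Every point of $U$ satisfies $t\le t_0+c(v-v_0)$; for $v=v_0$ this follows from $\tau(\alpha)\ge\alpha$. The inequality is strict because $U$ is relatively open. ∎

Next we separate the items of largest variance, following an idea of Servedio [16] that De [2] applied to knapsack problems. Index the items so that $\sigma_1\ge\dots\ge\sigma_n$. For a solution with at least $k$ items, call its first $k$ items the *head* and the remaining items the *tail*.

**Lemma 3.** *For all $K$ and $\delta\in(0,1)$ there is $k$ with the following property. Assume (1). If the head of $x$ has total weight $H$, and its tail has total mean $\mu$ and variance $v$, then*
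$$|\operatorname{risk}(x)-P_H(b-\mu,v)|\le\delta.$$

*Proof.* For $v=0$ the difference is zero. Otherwise, let $\sigma>0$ be the smallest standard deviation in the head. By the Berry–Esseen inequality [12], whose constant is below 1, the distribution functions of the centered tail weight and of $\sqrt vG$ differ by at most $K\sigma/\sqrt v$. Conditioning on $H$ settles the case $\sqrt v\ge K\sigma/\delta$.

In the remaining case, put $\lambda=2K\delta^{-3/2}$. By Chebyshev's inequality, each of those two variables exceeds $\lambda\sigma$ in absolute value with probability at most $\delta/4$. It suffices to show that $H$ lies in any given interval of length $2\lambda\sigma$ with probability at most $\delta/2$.

Let $Y$ be the difference of two independent copies of a head weight $a_j$. Since $\mathrm E|Y|^3\le8K\sigma_j^3$, Hölder's inequality gives
$$2\sigma_j^2=\mathrm EY^2\le\sigma_j^2+(8K)^{2/3}\sigma_j^2\operatorname{Prob}\{|Y|>\sigma_j\}^{1/3}.$$
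Thus $a_j$ gives probability at most $1-q$ to every interval of length $\sigma$, where $q=1/(128K^2)$. The Kolmogorov–Rogozin inequality [12] states that a sum of $k$ independent variables with this property gives probability $O((qk)^{-1/2})$ to every such interval. The required probability is therefore $O(\lambda K/\sqrt k)$, which is at most $\delta/2$ for large $k$. ∎

## 4 Upper and lower bounds on the number of ordinary knapsack problems

All our lower bounds use one counting lemma. Its averaging step is the classical obstruction to linear separability [3]; see [6] for exponential lower bounds for general subsets of the cube.

Consider $m$ types of items, each with its own weight distribution, and a set $A$ of further items. For $y\in\mathbb Z_+^m$, let $\operatorname{risk}(y)$ be the risk of a solution consisting of $A$ and $y_i$ items of each type $i$.

**Lemma 4.** *Let $k$ be a positive integer and $0<\varepsilon\le1$. Suppose that an integer vector $y$ with $\operatorname{risk}(y)\le\alpha$ is a convex combination of integer vectors $y^l\in[\varepsilon k,k]^m$ with $\operatorname{risk}(y^l)>\beta$. For an integer $L\ge m/\varepsilon$, form the instance consisting of $A$ and $Ly_i$ items of each type $i$. Every $(\alpha,\beta)$-representation of this instance has size at least*
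$$\big(\varepsilon L/(em)\big)^{\varepsilon k}.$$

*Proof.* Divide the items of type $i$ into $y_i$ groups of size $L$. A *candidate* consists of $A$ and one item from each group. Every candidate has risk at most $\alpha$.

Fix a knapsack set $w'x\le w_0$ of the representation. Let $R_i$ consist of $k$ items of type $i$ with the smallest coefficients, let $t_i$ be the largest coefficient in $R_i$, and put $R=\bigcup_iR_i$. Suppose that the knapsack set contains a candidate $S$ with $|S\cap R|\le\varepsilon k$. Writing $e_i=|S\cap R_i|$, we have
$$w(A)+w(S\cap R)+\sum_i(y_i-e_i)t_i\le w(S)\le w_0.$$
By averaging, the left-hand side remains at most $w_0$ when $y$ is replaced by some $y^l$. Since $e_i\le y_i^l\le k$, we can add $y_i^l-e_i$ further items of each $R_i$ to $A\cup(S\cap R)$. The result belongs to the knapsack set and has risk greater than $\beta$, a contradiction.

Now choose a candidate uniformly at random. Then $|S\cap R|$ is a sum of independent indicators with total mean $mk/L$. For $\lambda=\varepsilon L/m\ge1$, this gives $\mathrm E\lambda^{|S\cap R|}\le e^{\varepsilon k}$. By Markov's inequality, each knapsack set contains at most a fraction $(e/\lambda)^{\varepsilon k}$ of the candidates. ∎

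If $m$ and $\varepsilon$ are fixed and $|A|=O(k)$, a large constant $L$ gives the bound $2^{\Omega(n)}$. Adding items cannot reduce the minimum size, so the bound extends to all large $n$.

In every application below, the solutions being compared have the same cardinality. We may therefore add a common constant to all weights and adjust $b$. This makes all means nonnegative, and makes bounded weights nonnegative.

**Theorem 1.** *Fix $0<\alpha<\beta<1$.*

*(a) If $\beta>\tau(\alpha)$, every instance satisfying (1) has an $(\alpha,\beta)$-representation of size $n^{O(1)}$. The exponent depends only on $\alpha$, $\beta$ and $K$.*

*(b) If $\beta<\tau(\alpha)$, there are instances for which every $(\alpha,\beta)$-representation has size $2^{\Omega(n)}$. They satisfy (1) with $K$ depending only on $\alpha$ and $\beta$. They can be chosen with all weights but one normal, or with all weights bounded and nonnegative.*

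*Proof.* (a) By Lemma 1, choose $\delta>0$ such that $\alpha_1=\alpha+2\delta<1$ and $\tau(\alpha_1)+\delta\le\beta$. Take $k$ from Lemma 3. Represent each feasible solution with fewer than $k$ items by a singleton. Define
$$V=\{\sigma_j^2(1+\delta)^i\mid\sigma_j>0,\ i=0,\dots,\lceil\log_{1+\delta}n\rceil\}.$$

For each possible head $A$, with total weight $H$, and each $v_0\in V$, let $t_0$ solve $P_H(t_0,v_0)=\alpha_1$. Take $c$ from Lemma 2 at level $\alpha_1$. Fix the variables with indices at most $\max A$ so that exactly $A$ is selected, and impose
$$\sum_{j>\max A}(\hat a_j+c\sigma_j^2)x_j\le b-t_0+cv_0.\tag{3}$$
By Lemmas 2 and 3, every solution of (3) has risk at most $\tau(\alpha_1)+\delta\le\beta$.

Conversely, consider a feasible solution with head $A$, tail mean $\mu$ and tail variance $v>0$. For its first tail item $j$ we have $\sigma_j^2\le v\le n\sigma_j^2$. Hence some $v_0\in V$ satisfies $v\le v_0\le(1+\delta)v$. The derivative of $\bar\Phi(t/\sqrt v)$ with respect to $\ln v$ is at most 1 in absolute value, so
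$$P_H(b-\mu,v_0)\le P_H(b-\mu,v)+\delta\le\alpha_1.$$
Thus $b-\mu\ge t_0$. Since $c\ge0$ and $v\le v_0$, the solution satisfies (3).

For a fixed head and a deterministic tail, feasibility is an upper bound on $\mu$. One more knapsack set per head therefore handles $v=0$. The total size is $O(n^{k+1}\log n)$.

(b) By continuity of $\tau$, there are $H$ and a segment with both end values greater than $\beta$ and with $P_H<\alpha$ at an interior point. These strict inequalities persist if we truncate $H$ at a large level and move the endpoints slightly inward. We may thus assume that $H$ is bounded and $v_1,v_2>0$.

Let $A$ consist of one item of weight $H$, and put $b=0$. For $i=1,2$, let type $i$ have the distribution of
$$-t_i/k+\sqrt{v_i/k}\,Z,$$
where $Z$ is either standard normal or uniform on $\{-1,1\}$. By the central limit theorem, for each $\theta\in[0,1]$ the risk of the vector $(\lfloor\theta k\rfloor,k-\lfloor\theta k\rfloor)$ tends to
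$$P_H\big(\theta(t_1,v_1)+(1-\theta)(t_2,v_2)\big).$$
This limit is below $\alpha$ at some $\theta_0\in(0,1)$. For small $\varepsilon$, it exceeds $\beta$ at $2\varepsilon$ and $1-2\varepsilon$, and $\theta_0$ lies between these values. Lemma 4 applies to the three corresponding vectors for all large $k$. ∎

For example, Lemma 1 shows that at the confidence levels $0.95$ and $0.99$ used in [15], representations of subexponential size cannot guarantee any fixed confidence above $0.90$ and $0.98$, respectively.

Condition (1) cannot be dropped from part (a).

**Proposition 1.** *For any fixed $0<\alpha<\beta<1$, there are instances with nonnegative two-point weights for which every $(\alpha,\beta)$-representation has size $2^{\Omega(n)}$.*

*Proof.* Choose $\lambda\ge1$ with $e^{-\lambda/2}<1-\beta$, and integers $m\ge2\lambda/\alpha$ and $R\ge4m\lambda/\alpha$. Put $\varepsilon=R^{-m}$ and let $k$ be a multiple of $mR^m$. Let $A=\emptyset$ and $b=0$. Type $i$ has weight $R^i(B-1/(2k))$, where $B$ is Bernoulli with success probability $\lambda/k$.

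Let $y^l$ have $\varepsilon k$ items of each type other than $l$, and $k$ items in total. It has at least $k/2$ items of type $l$. The deterministic part of its weight is at least $-R^l/2-1>-R^l$, so one success of type $l$ causes overflow. Hence $\operatorname{risk}(y^l)\ge1-e^{-\lambda/2}>\beta$.

The average of these vectors is $y=(k/m,\dots,k/m)$, whose deterministic part is at most $-R^m/(2m)$. A success of type $m$ has probability at most $\lambda/m$. The successes of the other types contribute at most $\lambda R^{m-1}$ in expectation. Markov's inequality gives $\operatorname{risk}(y)\le\lambda/m+2m\lambda/R\le\alpha$. Now apply Lemma 4 and shift the weights. ∎

## 5 The best probability guarantee

We reduce (2), up to an additive error $\alpha$, to a minimization in one variable. For $0<\beta<1/2$, put $q=\bar\Phi^{-1}(\beta)$ and
$$F(\beta)=\inf_{0<c\le q/2}\Big\{\beta\,\bar\Phi(c)+\bar\Phi\Big(c+\frac{q^2}{4c}\Big)\Big\}.\tag{4}$$

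**Proposition 2.** *Let $0<\alpha\le\beta<1/2$. If $F(\beta)<\alpha$, then $\tau(\alpha)\ge\beta$. If $F(\beta)>\alpha$, then $\tau(\alpha)\le\alpha+\beta$.*

*Proof.* Suppose that the expression in (4) is below $\alpha$ at $c$. Put $z=c+q^2/(4c)$ and $s=q/(2c)\ge1$. For a small $\eta>0$, let $H=-c+\eta$ with probability $\beta$ and $H=-z$ otherwise. The segment from $(-c,0)$ to $(c(s^2-1),s^2)$ contains $(0,1)$, and
$$P_H(0,1)\le\beta\bar\Phi(c-\eta)+\bar\Phi(z)<\alpha.$$
The first end value is $\beta$. The second is at least $\bar\Phi((z-c)/s+cs)=\bar\Phi(q)=\beta$. This proves the first claim.

For the second claim, suppose that $\tau(\alpha)>\alpha+\beta$. We show that $F(\beta)\le\alpha$. Take a configuration in (2) with both end values above $\alpha+\beta$. After translating and scaling, its intermediate point is $(0,1)$, and its endpoints are $(c(s_i^2-1),s_i^2)$ with $c\in\mathbb R$ and $0\le s_1<1<s_2$. Put $Y=-H$ and
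$$g_s(y)=\operatorname{Prob}\{sG>y+c(s^2-1)\}.$$
Then $\mathrm E\bar\Phi(Y)\le\alpha$ and $\mathrm Eg_{s_i}(Y)>\alpha+\beta$. If $c\le0$, then $g_{s_1}\le2\bar\Phi$, which contradicts $\beta\ge\alpha$. Hence $c>0$.

For $s>0$ we have $g_s(y)=\bar\Phi((y-c)/s+cs)$ and
$$\frac{y-c}s+cs-y=(s-1)\Big(c-\frac{y-c}s\Big).$$
Together with the arithmetic–geometric mean inequality, this gives
$$g_{s_1}(y)\le\bar\Phi(y)\quad(y>2c),\qquad g_{s_2}(y)\le\bar\Phi(y)\quad(y\le2c),\tag{5}$$
$$g_s(y)\le\bar\Phi\big(2\sqrt{c(y-c)}\big)\quad(y>c).\tag{6}$$
The case $s_1=0$ is included because $g_0(y)=0$ for $y>c$. Split $\mathrm E\bar\Phi(Y)$ as $\alpha_1+\alpha_2$, where $\alpha_1$ comes from $Y\le2c$ and $\alpha_2$ from $Y>2c$.

We first bound $\alpha_1$. Let $c<y\le2c$ and $d=2\sqrt{c(y-c)}$. Then $c^2+d^2-y^2=(y-c)(3c-y)\ge0$. The quadrant $(c,\infty)\times(d,\infty)$ lies in a half-plane at distance $\sqrt{c^2+d^2}$ from the origin. Comparing their normal probabilities gives
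$$\bar\Phi(c)\bar\Phi(d)\le\bar\Phi\big(\sqrt{c^2+d^2}\big)\le\bar\Phi(y).$$
By (6), $g_{s_1}(y)\le\bar\Phi(y)/\bar\Phi(c)$, and this is trivial for $y\le c$. With (5), we obtain $\alpha+\beta<\alpha_1/\bar\Phi(c)+\alpha_2$. Hence
$$\alpha_1\ge\beta\bar\Phi(c).\tag{7}$$

We next bound $\alpha_2$. By (5), $\mathrm E[g_{s_2}(Y);Y>2c]>\beta$. Thus $\alpha_2>0$, and $z=\bar\Phi^{-1}(\alpha_2)$ satisfies $z\ge2c$. For $y\ge c$,
$$\frac d{dy}\ln\frac{g_{s_2}'(y)}{\bar\Phi'(y)}=(y-c)(1-s_2^{-2})\ge0.$$
Therefore $g_{s_2}\circ\bar\Phi^{-1}$, with value 0 at 0, is concave on $[0,\bar\Phi(c)]$. Apply Jensen's inequality to the variable $\bar\Phi(Y)\mathbf 1_{\{Y>2c\}}$, and then (6):
$$\beta<g_{s_2}(z)\le\bar\Phi\big(2\sqrt{c(z-c)}\big).$$
It follows that $q>2\sqrt{c(z-c)}\ge2c$, and so $\alpha_2\ge\bar\Phi(c+q^2/(4c))$. Adding (7) gives $\alpha\ge F(\beta)$. ∎

**Theorem 2.** *As $\alpha\to0$,*
$$\tau(\alpha)\sim\frac{3^{1/3}}4\,\alpha^{8/9}\Big(2\pi\ln\frac1\alpha\Big)^{5/18}.\tag{8}$$

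*Proof.* Let $\beta\to0$ in (4). Write $q=\sqrt8\,\gamma$ and $\Gamma=4\sqrt\pi\,\gamma$. Since $\bar\Phi(t)\sim e^{-t^2/2}/(\sqrt{2\pi}\,t)$, we have $\beta\sim e^{-4\gamma^2}/\Gamma$ and $\Gamma^2\sim4\pi\ln(1/\beta)$.

For $c=\gamma+\nu/\gamma$ with $|\nu|\le\ln\gamma$,
$$c+\frac{q^2}{4c}=3\gamma-\frac\nu\gamma+O\Big(\frac{\nu^2}{\gamma^3}\Big).$$
Uniformly in this range, the expression in (4) is asymptotic to
$$\frac{\sqrt8}\Gamma\,e^{-9\gamma^2/2}\Big(\frac{e^{-\nu}}\Gamma+\frac{e^{3\nu}}3\Big).$$
The last factor has minimum $\frac43\Gamma^{-3/4}$, attained at $e^{4\nu}=1/\Gamma$.

The first term of (4) decreases in $c$, and the second increases. At $\nu=-\ln\gamma$ the first term alone exceeds the minimum just found, and at $\nu=\ln\gamma$ the second does. Values of $c$ outside the range can therefore be ignored, and
$$F(\beta)\sim\frac{8\sqrt2}3\,\beta^{9/8}\Big(4\pi\ln\frac1\beta\Big)^{-5/16}.$$
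Let $\beta_\pm$ be $1\pm\varepsilon$ times the right-hand side of (8). Substitution gives $F(\beta_\pm)\sim(1\pm\varepsilon)^{9/8}\alpha$. By Proposition 2, $\beta_-\le\tau(\alpha)\le\alpha+\beta_+$ for small $\alpha$. Since $\alpha=o(\beta_+)$ and $\varepsilon$ is arbitrary, (8) follows. ∎

The asymptotic lower bound does not need $K$ to grow as $\alpha\to0$. Take the two-point variable $H$ of Proposition 2 for $\beta_-$, with $c$ as above and $\eta\le\gamma^{-2}$. Add an independent variable uniform on $\{0,\gamma^{-2}\}$. The end values do not decrease, and the bound at $(0,1)$ changes by a factor $1+o(1)$. The standardized third absolute moment now tends to 1, because $\beta_-\gamma^3=o(\gamma^{-6})$. Since $\mathrm E|G|^3<2$, the construction in Theorem 1(b) attains (8) already with $K=2$.

## 6 Weights with a common shape

Theorem 1(b) uses one item of a different shape from the others. We now show that a common shape does not restore the result of [15]. An instance has *shape* $Z$ if $a_j=\hat a_j+\sigma_jZ_j$, where the $Z_j$ are independent copies of $Z$.

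Throughout this section, $Z$ has mean 0, variance 1 and a moment generating function that is finite near zero. We fix $0<\alpha<1/2$ and put $z=\bar\Phi^{-1}(\alpha)>0$. Write
$$\mathcal K(u)=\ln\mathrm Ee^{uZ}=\sum_{l\ge2}c_lu^l,\qquad J=\{l\mid c_l\ne0\}.$$
For a real polynomial $D$ without constant term, define the real number
$$\Lambda(D)=\frac1{2\pi}\int_{\mathbb R}D(i\xi)\,e^{-\xi^2/2-iz\xi}\,\frac{d\xi}{i\xi}.$$
Formally, $\Lambda(D)$ and $\Lambda(D^2)$ are the first two derivatives of the normal tail probability when its cumulant generating function is perturbed in direction $D$.

We use three classical results. A set of positive integers has *uniform density zero* if its largest intersection with an interval of length $W$ has size $o(W)$.

- **Fabry [14].** A power series with finite positive radius of convergence and exponents of density zero has no analytic continuation across its circle of convergence.
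- **Beurling–Kahane [7].** If $J$ has uniform density zero and $I$ is an interval, then $\sum_{l\in J}|b_l|^2\le C\int_I|\sum_{l\in J}b_le^{ilt}|^2dt$ for all summable $(b_l)$, with $C$ depending only on $J$ and $I$.
- **Marcinkiewicz [10].** If $\mathcal K$ is a polynomial, then $Z$ is normal.

**Lemma 5.** *If $Z$ is not normal, there is a real polynomial $D$ with exponents in $J$ such that $\Lambda(D)=0<\Lambda(D^2)$.*

*Proof.* We first show that $J$ does not have uniform density zero. Suppose that it does, and let $R_0>0$ be the radius of convergence of $\mathcal K$. The moment series $e^{\mathcal K}$ converges for $|u|<R_0$. Its even part shows that $\mathrm Ee^{uZ}$ is finite and analytic for $|\operatorname{Re}u|<R_0$. If $R_0<\infty$, then $\mathcal K$ continues across any nonreal point of the circle at which $\mathrm Ee^{uZ}\ne0$. Such points exist, contradicting Fabry's theorem.

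If $R_0=\infty$, put $M_R=\max\{\mathcal K(R/2),\mathcal K(-R/2)\}>0$. We have $\operatorname{Re}\mathcal K(u)\le\mathcal K(\operatorname{Re}u)$, and $\mathcal K$ is convex on $\mathbb R$. Hence the functions $\mathcal K(Ru)/M_R$ have real part at most 1 on $|\operatorname{Re}u|<1/2$, and they vanish at 0. The Borel–Carathéodory inequality, applied along a chain of discs, bounds them uniformly on a fixed arc of the unit circle around $i$. By Beurling–Kahane, $m_R:=\max_l|c_l|R^l\le CM_R$ with $C$ independent of $R$. On the other hand, for any $l_0$,
$$M_R\le\sum_{l\le l_0}|c_l|R^l+2^{-l_0}m_R.$$
Taking $C2^{-l_0}\le1/2$ gives $m_R=O(R^{l_0})$. Thus $\mathcal K$ is a polynomial and $Z$ is normal, a contradiction.

Next consider the quadratic forms
$$Q_\vartheta(P)=\int_{\mathbb R}P(s)^2e^{-s^2}\sin(\vartheta+zs)\,ds.$$
Each is positive definite on the span of the indicators of two disjoint intervals on which the sine is positive. Polynomials are dense in $L^2(e^{-s^2}ds)$, and $\vartheta$ ranges over a compact circle. Hence there is $m$ such that every $Q_\vartheta$ is positive definite on some two-dimensional space of polynomials of degree less than $m$.

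Because $J$ does not have uniform density zero, infinitely many disjoint intervals of some fixed length contain $m$ elements of $J$ of equal parity. So there is a set $E$ of $m$ nonnegative even integers with $l+E\subseteq J$ for infinitely many $l$. For such $l$, put $\zeta=\sqrt{2l-1}$. Each real polynomial $p$ with exponents in $E$ defines a real polynomial $D$ with exponents in $J$ through $D(i\xi)=(i\xi)^lp(\xi/\zeta)$. It satisfies
$$\Lambda(D^2)=\frac{(-1)^{l+1}}\pi\int_0^\infty p(\xi/\zeta)^2\,\xi^{2l-1}e^{-\xi^2/2}\sin(z\xi)\,d\xi.\tag{9}$$

By the Vandermonde determinant, for each $0\le j<m$ there is $p_j$ with exponents in $E$ such that $p_j(t)=(t-1)^j+O((t-1)^m)$. Thus $\zeta^jp_j(1+s/\zeta)\to s^j$ coefficientwise as $l\to\infty$.

Substitute $\xi=\zeta+s$ in (9). The weight $\xi^{2l-1}e^{-\xi^2/2}$, divided by its value at $\zeta$, is at most $e^{-s^2/2}$ and tends to $e^{-s^2}$. Along a subsequence, $z\zeta+(l+1)\pi$ converges modulo $2\pi$ to some $\vartheta$. By dominated convergence, a positive multiple of the form (9), written in the basis $\zeta^jp_j$, converges to $Q_\vartheta$.

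For some large $l$, the form (9) is therefore positive definite on a two-dimensional space. That space contains a nonzero $D$ with $\Lambda(D)=0$. ∎

**Theorem 3.** *Let $Z$ and $\alpha$ be as above, with $Z$ not normal. There is $C=C(Z,\alpha)$ such that, for all integers $k\ge C$ and $n\ge Ck$, some $n$-item instance of shape $Z$ has no $(\alpha,\alpha+k^{-C})$-representation of size less than $(n/(Ck))^k$.*

*Proof.* Take $D=\sum_ld_lu^l$ from Lemma 5, let $r$ be its degree, and put $\eta=k^{-r/2}$. All limits below are for $k\to\infty$.

*The instance.* Fix distinct positive $s_1,\dots,s_r$ with $4\sum_js_j^2=1$. The first $r$ power sums have a nonsingular Jacobian at this point. By the inverse function theorem, there are $s_j'=s_j+O(1/k)$ such that
$$k^{1-l/2}c_l\sum_{j=1}^r\big((s_j')^l-s_j^l\big)=\eta d_l,\qquad2\le l\le r.\tag{10}$$
Here we use that $d_l=0$ whenever $c_l=0$.

We take $2r$ types, with weights $s_jZ/\sqrt k-\mu$ and $s_j'Z/\sqrt k+\mu$. Here $\mu=\eta\omega/(2rk)$, and $\omega\in[-1,1]$ is chosen below. The set $A$ has $\lceil\sqrt k\rceil$ items with weights $\lambda_jZ/\sqrt k$, where $\lambda_j\in[1,2]$.

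For $\theta\in\{-1,0,1\}$, let $y^\theta$ have $(2-\theta)k$ items of each unprimed type and $(2+\theta)k$ items of each primed type. Let $W_\theta$ be the total weight, including $A$. Then $W_0$ does not depend on $\omega$ and converges in distribution to $G$.

*Smoothing.* Let $\varphi$ be the characteristic function of $Z$. Fix $\xi_0>0$ so small that $\mathcal K$ is analytic on $|u|\le2\xi_0$ and $|\varphi(t)|\le e^{-t^2/4}$ for $|t|\le\xi_0$. With an independent copy $Z'$ of $Z$,
$$\Big(\int_1^2|\varphi(\lambda t)|\,d\lambda\Big)^2\le\mathrm E\left|\frac{\sin(t(Z-Z')/2)}{t(Z-Z')/2}\right|.$$
Since $Z$ is nondegenerate, the right-hand side is at most some $\varrho^2<1$ for all $|t|\ge\xi_0$.

Put $W_\theta'=W_\theta+\eta^8G$ and $I=[-\xi_0\sqrt k,\xi_0\sqrt k]$. Averaging over independent uniform $\lambda_j$ shows that they can be chosen with
$$\int_{\mathbb R\setminus I}e^{-\eta^{16}\xi^2/2}\prod_j|\varphi(\lambda_j\xi/\sqrt k)|\,d\xi=O(\varrho^{\sqrt k}\eta^{-8})=o(\eta^4).\tag{11}$$
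On $I$, the characteristic function of each $W_\theta'$ has modulus at most $e^{-\xi^2/16}$. With (11), this shows that the $W_\theta'$ have uniformly bounded densities. Since $\operatorname{Prob}\{|\eta^8G|>\eta^4\}=O(\eta^4)$, the distribution functions of $W_\theta$ and $W_\theta'$ differ by $O(\eta^4)$.

Choose $b$ with $\operatorname{Prob}\{W_0'>b\}=\alpha-\eta^3$. Then $b\to z$, and $\operatorname{risk}(y^0)\le\alpha$ for large $k$.

*Comparison of the risks.* Let $h$ be the characteristic function of $W_0'$. On $I$, that of $W_\theta'$ is $he^{\theta f}$, where
$$f(\xi)=i\eta\omega\xi+k\sum_j\big(\mathcal K(is_j'\xi/\sqrt k)-\mathcal K(is_j\xi/\sqrt k)\big).$$
By (10) and $s_j'-s_j=O(1/k)$,
$$f(\xi)=\eta\big(D(i\xi)+i\omega\xi+O(|\xi|^{r+1}/\sqrt k)\big).$$
In particular, $|f(\xi)|=O(\eta(|\xi|+|\xi|^r))=O(1)$ on $I$. Define
$$\Lambda_k(g)=\frac1{2\pi}\int_Ig(\xi)h(\xi)e^{-ib\xi}\,\frac{d\xi}{i\xi}.$$
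Fourier inversion, (11) and the expansion of $e^{\pm f}$ give
$$\operatorname{risk}(y^{\pm1})=\alpha\pm\Lambda_k(f)+\tfrac12\Lambda_k(f^2)+O(\eta^3).$$

The quantity $\Lambda_k(f)/\eta$ is real and affine in $\omega$. By dominated convergence, its constant term tends to $\Lambda(D)=0$, and its slope tends to the normal density at $z$. We can therefore choose $\omega\to0$ so that $\Lambda_k(f)=0$. Then $\Lambda_k(f^2)/\eta^2\to\Lambda(D^2)>0$, and for large $k$,
$$\operatorname{risk}(y^{\pm1})>\alpha+k^{-r-1}.$$

Finally, $y^0=(y^1+y^{-1})/2$. Apply Lemma 4 with $3k$ in place of $k$, $\varepsilon=1/3$, $m=2r$ and $L=\lfloor(n-k)/(4rk)\rfloor$, and add items to reach $n$. The size is at least $(L/(6er))^k$, which proves the theorem for large $C$. ∎

Taking $k$ proportional to $n$ gives size $2^{\Omega(n)}$ at an inverse polynomial tolerance. Taking $k$ fixed but arbitrarily large excludes every bound of the form $g(\delta)n^{O(1)}$ with an exponent independent of $\delta$. Together with the construction of Ryu and Park [15], this gives a characterization.

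**Corollary 1.** *Fix $0<\alpha<1/2$ and a standardized $Z$ whose moment generating function is finite near zero. All instances of shape $Z$ have $(\alpha,\alpha+\delta)$-representations of size polynomial in $n$ and $1/\delta$ if and only if $Z$ is normal.*

## 7 Conclusion

For independent weights satisfying (1), we identified the threshold between the probability guarantees that polynomially many ordinary knapsacks can provide and those that require exponentially many. It is at least twice the prescribed risk $\alpha<1/2$ and has order $\alpha^{8/9}$ up to a logarithmic factor. Without a moment bound, no nontrivial guarantee is possible with subexponentially many knapsacks. Among common shapes with exponential moments, the fully polynomial guarantee of [15] holds only for the normal distribution.

We have not settled the boundary case $\beta=\tau(\alpha)$, nor optimized the exponent in Theorem 1(a). It also remains open whether Corollary 1 holds when $Z$ is only assumed to have finite variance.
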